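# Remember What You Know: The Memory Cost of Inference in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight bounds are given on the memory that decentralized supervisors need in order to reason about each other's knowledge. The setting is exact control of a prefix-closed specification by $n\ge2$ non-communicating supervisors whose decisions are fused without memory. If the specification is a controllable, $N$-inference-observable subautomaton of an $m$-state plant, then knowledge-based supervisors with at most $2^{m^t}$ states suffice, where $t=1+(n-1)+\dots+(n-1)^N$. For fixed $n$ and $N$, some such problems require a supervisor with $2^{\Omega(m^t)}$ states, whatever control decisions and fusion rule are used. For conditional decisions ($N=1$) the worst case is thus $2^{\Theta(m^n)}$. In particular, state estimates do not suffice, and the state-based solvability condition of Ritsuka and Rudie is sufficient but not necessary. It becomes exact once the plant is replaced by its product with its observers. At depth $N$, exactly $N$ such replacements are needed in the worst case.

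**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic · State Complexity

## 1 Introduction

Networked systems are often controlled by many small devices, each of which sees only part of what happens and can store only part of what it sees. This paper asks how much such a device has to store when the system is modelled as a discrete-event system.

In the earliest decentralized architectures, supervisors issue Boolean decisions, which are fused by conjunction or disjunction [1, 2, 3]. Yoo and Lafortune [4] added conditional decisions, with which a supervisor relies on others to correct its mistakes. Kumar and Takai [5] allowed this reasoning to be nested to any depth $N$, and characterized the solvable problems by $N$-inference-observability. Conditional decisions correspond to $N=1$.

Building on work of Ricker and Rudie [6, 7], Ritsuka and Rudie [8] expressed both the solvability condition for conditional decisions and the control policy in epistemic logic. Their Kripke structure is built from state estimates, and their supervisors run on the ordinary observers of the plant. These are the same automata, with at most $2^m$ states, that serve for Boolean decisions. The construction therefore suggests that knowing what the others know costs no additional memory. We ask what it actually costs.

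We show that, for fixed $n\ge 2$ and $N$, the worst-case cost is $\Theta(m^t)$ bits, where $t=1+(n-1)+\dots+(n-1)^N$. Our main contribution is the lower bound, which holds for every set of control decisions and every memoryless fusion rule, even if all supervisors but one have unlimited memory. In the worst case, then, no such architecture improves on knowledge-based supervisors by more than a constant factor in the number of bits.

The result bears on [8] in two ways. First, the necessity half of its main theorem fails for the finite Kripke structure used there. We give a ten-state counterexample and a sharp repair. Second, it is observed in [8] that knowing that *some* supervisor will correct a mistake is weaker than knowing *which* one will. We show that the two conditions have worst-case costs of $\Theta(m^n)$ and $\Theta(m^2)$ bits, respectively.

The closest earlier work concerns upper bounds. Yoo and Lafortune [9] realized conditional supervisors by observers of nondeterministic product automata, and Takai and Kumar [10] implemented inference-based diagnosers. Our upper bound uses the same kind of construction as [9]. Iterated subset constructions for nested knowledge appear in [11, 12, 13], and in general cost one exponential per level.

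As for limitations, it is classical that partial observation can force supervisors of superpolynomial size [14]. The intersection-based architecture, which fuses state estimates by a particular rule, is known to be incomparable with the inference-based one [15], and solvability under the XOR rule is undecidable [16]. We know of no earlier memory lower bound whose exponent grows with the depth of inference or the number of supervisors. Our proof borrows two familiar devices, the language defined by the $M$-th letter from the end [17] and nested counters [18]. The new step is to have inference check the counters in a way that no other fusion rule can bypass.

## 2 Preliminaries

We recall the control problem, its epistemic reading, and inference-observability, largely in the notation of [8].

### 2.1 Decentralized Supervisory Control

**Definition 1.** An *instance* consists of a deterministic finite automaton $G=(\Sigma,Q,\delta,q_0)$, called the plant, a subautomaton $E$, and sets $\Sigma_{i,o},\Sigma_{i,c}\subseteq\Sigma$ of observable and controllable events for each $i\in\{1,\dots,n\}$.

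We write $m=|Q|$, $P_i$ for the natural projection onto $\Sigma_{i,o}^*$, $\Sigma_c=\bigcup_i\Sigma_{i,c}$, and $\mathcal N_\sigma=\{i:\sigma\in\Sigma_{i,c}\}$. We assume that a string of $L(G)$ belongs to $L(E)$ exactly when it leads to a state of $E$. This can be arranged by at most doubling the number of states. The instance is *controllable* if $L(E)(\Sigma\setminus\Sigma_c)\cap L(G)\subseteq L(E)$.

**Definition 2.** *Supervisor* $i$ is a Moore machine that reads $P_i(s)$ and outputs a control decision for each $\sigma\in\Sigma_{i,c}$. A *fusion rule* for $\sigma$ is a possibly partial function from the current decisions of the supervisors in $\mathcal N_\sigma$ to $\{+,-\}$, where $+$ means enable and $-$ means disable.

For a fixed $\sigma\in\Sigma_c$, let

$$A^+=\{s\in L(E):s\sigma\in L(E)\},\qquad A^-=\{s\in L(E):s\sigma\in L(G)\setminus L(E)\}.$$

Supervisors and fusion rules *solve* the instance if the closed-loop language is $L(E)$. This happens exactly when the instance is controllable and, for each $\sigma\in\Sigma_c$ and each sign $c\in\{+,-\}$, the fused decision is $c$ after every string of $A^c$ [8].

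The *observer* $P_i(G)$ is the automaton whose state after $s$ is the estimate $\{\delta(q_0,s'):s'\in L(G),\ P_i(s')=P_i(s)\}$.

### 2.2 Epistemic Logic

**Definition 3.** A *frame* for $\sigma$ is the set of worlds $L(E)$, with the subsets $A^+$ and $A^-$, and an equivalence relation $\sim_i$ for each $i\in\mathcal N_\sigma$.

- In the *string frame*, $s\sim_i s'$ when $P_i(s)=P_i(s')$.
- In the *estimate frame of $G$*, $s\sim_i s'$ when $P_i(G)$ is in the same state after $s$ and $s'$.

Let $\langle X\rangle_i$ be the union of the $\sim_i$-classes that meet $X$. If a formula $\phi$ fails exactly on $X$, then $K_i\phi$, read "$i$ knows $\phi$", fails exactly on $\langle X\rangle_i$. As in [8], the propositions $\underline e$ (must be enabled) and $\underline d$ (must be disabled) hold on $A^+$ and $A^-$, respectively. We put $e=\neg\underline d$ and $d=\neg\underline e$.

The worlds of the Kripke structure of [8] are the states of

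$$G'=G\times P_1(G)\times\dots\times P_n(G).$$

Sending a string to its state in $G'$ maps the estimate frame onto the accessible legal worlds of that structure. This map preserves and reflects the propositions and the relations, so the two give every formula the same truth value.

A *local policy* on a frame assigns a decision to each $\sim_i$-class, for each $i\in\mathcal N_\sigma$. It is *correct* if the fused decision is $c$ throughout $A^c$, for both signs $c$.

### 2.3 Inference-Observability

**Definition 4.** Under the fusion rule $F_N$, a supervisor either abstains or casts a vote $(c,k)$ with sign $c$ and *grade* $k\in\{0,\dots,N\}$. If the votes of least grade all have the same sign, that sign is the fused decision. If they disagree, the rule is undefined. If everyone abstains, a default chosen in advance for $\sigma$ applies.

The rule of [8] is $F_1$, with **on**, **off**, **weak on** and **weak off** standing for $(+,0)$, $(-,0)$, $(+,1)$ and $(-,1)$.

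**Definition 5** (after [5]). In a frame, define the decreasing sequences of sets

$$A^c_0=A^c,\qquad A^c_{k+1}=A^c\cap\bigcap_{i\in\mathcal N_\sigma}\langle A^{-c}_k\rangle_i. \tag{1}$$

The frame is *$N$-inference-observable* if $A^+_{N+1}=\emptyset$ or $A^-_{N+1}=\emptyset$. An instance is *$N$-inference-observable* if its string frame is, for every $\sigma\in\Sigma_c$.

The condition of [8] asks that, for each $\sigma$ and some $\phi_\sigma\in\{e,d\}$, every world of the *estimate* frame satisfy

$$\phi_\sigma\ \vee\bigvee_{i\in\mathcal N_\sigma}\Big(K_ie\vee K_id\vee K_i(\underline e\Rightarrow O_ie)\vee K_i(\underline d\Rightarrow O_id)\Big), \tag{2}$$

where $O_i\phi=\bigvee_{j\in\mathcal N_\sigma\setminus\{i\}}K_j\phi$. The main theorem of [8] states that a controllable instance is solvable under $F_1$ if and only if this condition holds. The following example shows that the choice of frame matters.

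**Example 1.** Supervisor 1 observes $x_0,x_2,x_4$, and supervisor 2 observes $x_1,x_3$. Both observe $\#$ and $\gamma$, and both control $\gamma$, the only controllable event. The plant generates the prefixes of the strings $s_p\gamma$, where

$$s_1=x_0x_1\#,\qquad s_2=x_2x_1\#,\qquad s_3=x_2x_3\#,\qquad s_4=x_4x_3\#.$$

The strings $s_1,s_3$ lead to a state $q^+$, where $\gamma$ is legal. The strings $s_2,s_4$ lead to a state $q^-$, where it is illegal. Ten states suffice for this plant.

Let supervisor 1 issue **on** after $x_0$ and **off** after $x_4$, and abstain after $x_2$. Let supervisor 2 issue **weak off** after $x_1$ and **weak on** after $x_3$. This solves the instance under $F_1$.

However, after $s_2$ and after $s_3$, both supervisors have the estimate $\{q^+,q^-\}$. In the estimate frame these two worlds are therefore related by both $\sim_1$ and $\sim_2$, and all the knowledge disjuncts of (2) fail at both. Since $e$ fails at $s_2$ and $d$ fails at $s_3$, the condition of [8] does not hold. ◇

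The necessity proof in [8] assumes that every world with the same estimate can be reached by a string with the same observation. In the example, the observations $x_1\#$ and $x_3\#$ give supervisor 2 the same estimate but tell it different things about supervisor 1. The supervisor has to remember more than its estimate.

## 3 Determining the Memory of Supervisors

Let $t_0=1$ and $t_{k+1}=1+(n-1)t_k$, so that $t_k=1+(n-1)+\dots+(n-1)^k$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $N\ge0$.*

*(a) Every controllable, $N$-inference-observable instance with $n$ supervisors and $m$ plant states is solved under $F_N$ by supervisors with at most $2^{m^{t_N}}$ states each.*

*(b) For every integer $r\ge2$ there is a controllable, $N$-inference-observable instance with $n$ supervisors and at most $C(n^2r+nN)$ plant states, such that in every solution supervisor 1 has at least $2^{r^{t_N}}$ states. This holds for all decision sets and fusion rules, even if the other supervisors may have infinitely many states.*

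Section 3.1 gives a knowledge-based policy for every depth, and Section 3.2 implements it within the bound of (a). Section 3.3 constructs the instance for (b). Section 3.4 shows that it is $N$-inference-observable, and Section 3.5 proves the lower bound.

### 3.1 Coupling Knowledge with Action at Every Depth

Fix a frame, and let $i,j,l$ range over $\mathcal N_\sigma$. Define

$$\psi^+_{0,i}=d,\quad \psi^-_{0,i}=e,\quad
\psi^+_{k+1,i}=\Big(\underline e\Rightarrow\bigvee_{j\ne i}K_j\psi^-_{k,j}\Big),\quad
\psi^-_{k+1,i}=\Big(\underline d\Rightarrow\bigvee_{j\ne i}K_j\psi^+_{k,j}\Big).$$

The set $B^c_{k,i}$ on which $\psi^c_{k,i}$ fails satisfies

$$B^c_{0,i}=A^c,\qquad B^c_{k+1,i}=A^c\cap\bigcap_{j\ne i}\langle B^{-c}_{k,j}\rangle_j. \tag{3}$$

By induction, these sets decrease with $k$, and $A^c_k\subseteq B^c_{k,i}$.

Let $g^c_i(s)$ be the least $k\le N$ for which $K_i\psi^c_{k,i}$ holds at $s$, or $N+1$ if there is none. It depends only on the $\sim_i$-class of $s$. By (3), for $s\in A^c$ and $0\le k\le N$,

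$$s\in B^c_{k,i}\iff g^{-c}_j(s)\ge k\ \text{ for all } j\ne i. \tag{4}$$

The *knowledge-based policy* is

$$\mathit{KP}_i(s)=\begin{cases}(+,\,g^-_i(s))&\text{if } g^-_i(s)<g^+_i(s),\\ (-,\,g^+_i(s))&\text{if } g^+_i(s)<g^-_i(s),\\ \textbf{abstain}&\text{otherwise.}\end{cases}$$

For $N=1$ this is the policy of [8]. On string frames, the equivalence of (i) and (ii) below is in substance that of [5]. We include a proof because we need it for both kinds of frame and for this particular policy.

**Proposition 1.** *For any frame, the following are equivalent.*

*(i) Some local policy is correct under $F_N$, for some default.*

*(ii) The frame is $N$-inference-observable.*

*(iii) The policy $\mathit{KP}$ is correct under $F_N$, for some default.*

*For $N=1$, they are also equivalent to (2) holding at every world for some $\phi_\sigma\in\{e,d\}$.*

The proof uses the following lemma.

**Lemma 1.** *For $s\in A^c$, let $\kappa(s)=\min_j g^{-c}_j(s)$. Then*

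*(a) $g^c_i(s)\ge\min(\kappa(s),N)+1$ for every $i$;*

*(b) for $0\le k\le N+1$, we have $s\in A^c_k$ if and only if $\kappa(s)\ge k$.*

*Proof.* (a) Put $k=\min(\kappa(s),N)$. By (4), $s\in B^c_{k,i}$, so $g^c_i(s)\ge k+1$.

(b) The case $k=0$ is trivial. Assume the statement for some $k\le N$ and both signs. If $s\in A^c_{k+1}$, then $s\in\langle A^{-c}_k\rangle_j\subseteq\langle B^{-c}_{k,j}\rangle_j$ for every $j$, so $\kappa(s)\ge k+1$.

Conversely, suppose $\kappa(s)\ge k+1$, and fix $j$. There is an $s'\in B^{-c}_{k,j}$ with $s'\sim_j s$. By (4), $g^c_l(s')\ge k$ for $l\ne j$. By (a), also $g^c_j(s')=g^c_j(s)\ge k$. Thus $\kappa(s')\ge k$, and $s'\in A^{-c}_k$ by induction. As $j$ was arbitrary, $s\in A^c_{k+1}$. ∎

*Proof of Proposition 1.* (i)⇒(ii). We show by induction on $k\le N+1$ that a correct policy casts no vote of grade below $k$ on $A^+_k\cup A^-_k$. This is trivial for $k=0$. Assume it for some $k\le N$, and suppose that $i$ casts a vote of grade $k$ at $s\in A^c_{k+1}$. The vote has least grade at $s$, so its sign is $c$. The same vote is cast at some $s'\in A^{-c}_k$ with $s'\sim_i s$, and it has least grade there too. The fused decision at $s'$ is then not $-c$, a contradiction.

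Hence everyone abstains on $A^+_{N+1}\cup A^-_{N+1}$. The one of these sets whose sign differs from the default must be empty.

(ii)⇒(iii). Choose the default $c_0$ so that $A^{-c_0}_{N+1}=\emptyset$, and let $s\in A^c$. Suppose first that $\kappa(s)\le N$. By Lemma 1(a), a supervisor attaining the minimum votes $(c,\kappa(s))$, and every vote of sign $-c$ has a larger grade. The fused decision is $c$. If instead $\kappa(s)=N+1$, then everyone abstains by Lemma 1(a), and $c=c_0$ by Lemma 1(b).

(iii)⇒(i) is immediate.

Finally, let $N=1$. Outside $A^+\cup A^-$ both $e$ and $d$ hold. At $s\in A^c$, the knowledge disjuncts of (2) all fail exactly when all the values $g^\pm_i(s)$ equal 2. By Lemma 1, this means $s\in A^c_2$. So (2) holds everywhere with $\phi_\sigma=e$ exactly when $A^-_2=\emptyset$, and with $\phi_\sigma=d$ exactly when $A^+_2=\emptyset$. ∎

### 3.2 Constructing the Supervisors

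We use nondeterministic automata over $\Sigma$ with $\varepsilon$-moves, and leave their accepting states unspecified for now. Let $H_j(V)$ be obtained from $V$ by relabelling the events outside $\Sigma_{j,o}$ as $\varepsilon$, and then adding self-loops on those events at every state. If $V$ accepts $X$, then $H_j(V)$ accepts $P_j^{-1}P_j(X)$ with the same accepting states. Products synchronize on events and interleave $\varepsilon$-moves.

*Proof of Theorem 1(a).* Define

$$V_{0,i}=E,\qquad V_{k+1,i}=E\times\prod_{j\in\{1,\dots,n\}\setminus\{i\}}H_j(V_{k,j}).$$

Then $V_{k,i}$ has at most $m^{t_k}$ states. We claim that, by a suitable choice of accepting states, $V_{k,i}$ can be made to accept $L(E)$, or any one of the sets $B^c_{k',i}$ of a string frame with $k'\le k$ and $\sigma\in\Sigma_{i,c}$.

For $k=0$ this holds because membership in $A^c$ depends only on the state reached in $E$. For the inductive step, note that a factor $H_j(V_{k,j})$ imposes no constraint when $V_{k,j}$ accepts $L(E)$, since $L(E)\subseteq P_j^{-1}P_j(L(E))$. Making this choice in all these factors lets $V_{k+1,i}$ accept $L(E)$ or $A^c$. To accept $B^c_{k'+1,i}$ with $k'\le k$, let $E$ accept $A^c$, let $V_{k,j}$ accept $B^{-c}_{k',j}$ for $j\in\mathcal N_\sigma\setminus\{i\}$, and let the remaining $V_{k,j}$ accept $L(E)$. The claim follows from (3).

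Now erase from $V_{N,i}$ the events that $i$ does not observe, and apply the subset construction. The result has at most $2^{m^{t_N}}$ states. For $s\in L(E)$ and $k\le N$, we have $s\in\langle B^c_{k,i}\rangle_i$ exactly when the subset reached on $P_i(s)$ meets the accepting set for $B^c_{k,i}$. This subset therefore determines $\mathit{KP}_i(s)$ for every $\sigma\in\Sigma_{i,c}$. By Proposition 1, the resulting Moore machines solve the instance. ∎

**Remark 1.** The restriction $j\ne i$ in (3) comes from the "some other supervisor knows" operator of [8]. It does not change which instances are solvable, but it matters for the size of the construction. Unfolding (1) literally would give the exponent $1+n+\dots+n^N$, which for two supervisors is $2^{N+1}-1$ instead of $N+1$.

### 3.3 Constructing the Plant

Fix $n,N,r$, and put $M_k=r^{t_k}$ and $M=M_N$. Thus $M_0=r$ and $M_{k+1}=rM_k^{\,n-1}$. Let $\beta^+=1$ and $\beta^-=0$, and define the disjoint languages

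$$Y^c=\{0,1\}^*\,\beta^c\,\{0,1\}^{M-1}.$$

Informally, supervisor 1 will see a string of bits and will have to tell $Y^+$ from $Y^-$. The plant has only a counter modulo $r$, so it guesses the signals of longer counters and shows its guesses to the supervisors. Inference disposes of the strings in which a relevant guess is wrong. On the remaining strings the count is right, and the decision falls to supervisor 1.

**Events and messages.** Supervisor $j$ observes five private events $h_j^+,h_j^-,\ell_j,a_j,b_j$. Supervisor 1 also privately observes the bits $0$ and $1$. The only controllable event is $\gamma$, which all supervisors observe and control.

A *message* to $j$ of sign $c$ and level $k$ is a word $h_j^c\,\ell_j^{\,k}\,y$ with *body* $y\in\{a_j,b_j\}^*$. It is *valid* if, for every $1\le p\le|y|$, the $p$-th letter of $y$ is $b_j$ exactly when $M_k$ divides $p$. A valid message is determined by its recipient, sign, level and length.

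**Rounds.** Let $J$ be a possibly empty set of supervisors, and let $z$ be a counter modulo $r$. A *round over $J$* visits the members $j$ of $J$ in increasing order and emits $a_j$ or $b_j$, by free choice. It ends as soon as an $a_j$ is emitted. If none is emitted, in particular if $J$ is empty, the round increments $z$. The round *overflows* if this increment returns $z$ to 0.

**Blocks.** There are three kinds of block of sign $c$. Each has its own counter, which starts at 0.

- A *leaf block for $i$* emits $h_i^c$ and then performs any number of rounds over $\emptyset$. After each round it emits $b_i$ if the round overflowed, and $a_i$ otherwise. Its level is 0.

- An *inner block for $i$* emits $h_i^c\ell_i$, then $h_j^{-c}$ for each $j\ne i$, and then $(\ell_1\cdots\ell_n)^{k-1}$ for a freely chosen $k\ge1$, which is its level. It then performs any number of rounds over $\{j:j\ne i\}$. After each round it emits $b_i$ if the round overflowed, and $a_i$ otherwise.

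- A *root block* has level $N$. It emits $h_j^{-c}\ell_j^{\,N-1}$ for each $j\ne1$, then an arbitrary string of bits, and then $\beta^c$. It next performs rounds over $\{2,\dots,n\}$, emitting an arbitrary bit after each round that does not overflow, and it ends at the first overflow. If $N=0$, the words $h_j^{-c}\ell_j^{\,N-1}$ are omitted and the rounds are over $\emptyset$.

A leaf or inner block for $i$, of sign $c$ and level $k$, thus shows supervisor $i$ a message of sign $c$ and level $k$. We call this its *reply*. All other messages of a block have sign $-c$ and level $k-1$. We call these its *queries*.

**The plant.** From the initial state there are $\varepsilon$-moves to two states $p^+$ and $p^-$. A root block of sign $c$ leads from $p^c$ to a state $q^c$. All leaf and inner blocks of sign $c$ are attached as loops at both $p^c$ and $q^c$.

The automaton for a block stores either its position in the heading, or its counter value and its position in the current round. It does not store the freely chosen level. It therefore needs $O(nr)$ states and transitions, or $O(nr+nN)$ for a root block. There are $8n$ non-root block automata and two root block automata, for a total of $O(n^2r+nN)$.

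To make the plant deterministic, number the transitions leaving each state, and precede the $p$-th by an event $\tau_p$ that nobody observes. This adds at most one state per transition. Finally, let $\gamma$ lead from $q^+$ and from $q^-$ to two new states with no outgoing transitions. The subautomaton $E$ omits only the state reached from $q^-$ by $\gamma$.

The instance is controllable and has at most $C(n^2r+nN)$ states, for an absolute constant $C$. Apart from the events $\tau_p$, the strings of $A^c$ are exactly the concatenations of blocks of sign $c$ that contain exactly one root block.

**Lemma 2.** *Suppose that all queries of a block of sign $c$ are valid. If it is a leaf or inner block, its reply is valid. If it is a root block, it performs exactly $M$ rounds and its bit string lies in $Y^c$. Moreover, the free choices in the rounds can always be made so that all queries are valid.*

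*Proof.* A block of level 0 overflows exactly in the rounds whose numbers are divisible by $r=M_0$.

Consider a block of level $k\ge1$, whose rounds visit $j_1<\dots<j_{n-1}$. By induction on $p$, supervisor $j_p$ receives a letter exactly in the rounds divisible by $M_{k-1}^{\,p-1}$. Since its message is valid, that letter is $b_{j_p}$ exactly in the rounds divisible by $M_{k-1}^{\,p}$. So the counter is incremented exactly in the rounds divisible by $M_{k-1}^{\,n-1}$, and overflows exactly in those divisible by $rM_{k-1}^{\,n-1}=M_k$.

This is the validity of the reply. For a root block, it shows that exactly $M-1$ bits follow the bit $\beta^c$. To make the queries valid, give each visited supervisor the next letter of its valid body. ∎

### 3.4 Checking the Counters by Inference

We work in the string frame for $\gamma$. The observation $P_j(s)$ of a string $s\in A^c$ is a concatenation of messages, with one string of bits inserted if $j=1$. Each message starts with $h_j^+$ or $h_j^-$, so the messages can be recovered from the observation. Those of sign $c$ are replies, and those of sign $-c$ are queries.

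**Lemma 3.** *In a string of $A^c_k$, all queries of level $k-1$ and all replies of level $k$ are valid.*

*Proof.* We use induction on $k$, for both signs. For $k=0$ there are no such queries. The replies of level 0 come from leaf blocks, which have no queries, so they are valid by Lemma 2.

Let $s\in A^c_{k+1}$, and consider a query of level $k$ to a supervisor $j$. By (1), some $s'\in A^{-c}_k$ has $P_j(s')=P_j(s)$, and so contains the same message. The message has sign $-c$, so in $s'$ it is a reply. It is therefore valid by induction.

Every reply of level $k+1$ in $s$ comes from a block whose queries have level $k$. It is valid by Lemma 2. ∎

**Lemma 4.** *The instance is $N$-inference-observable.*

*Proof.* Let $s\in A^c_N$. By Lemma 3, the queries of its root block, if there are any, are valid. By Lemma 2, the bits of $s$ form a word of $Y^c$. Since supervisor 1 observes the bits and $Y^+\cap Y^-=\emptyset$, we get

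$$A^c_{N+1}\subseteq A^c_N\cap\langle A^{-c}_N\rangle_1=\emptyset. \qquad ∎$$

### 3.5 Folding a Tree into Two Strings

The argument of Lemma 3 runs through a tree of strings, each vouching for a query in its parent. Such a tree constrains supervisors that use $F_N$, but another fusion rule could treat its strings differently. To constrain every fusion rule, we need two strings that require opposite decisions and that only supervisor 1 can tell apart.

**Lemma 5.** *There are words $\alpha,\alpha'$ with the following property. For all $u^+\in Y^+$ and $u^-\in Y^-$, there are $s^+\in A^+$ and $s^-\in A^-$ such that*

$$P_1(s^+)=\alpha u^+\alpha',\qquad P_1(s^-)=\alpha u^-\alpha',\qquad P_j(s^+)=P_j(s^-)\ \text{ for all } j\ge2.$$

We obtain the two strings by placing the nodes of one sign in each, so that they vouch for each other. The following elementary fact supplies the order of the blocks.

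**Lemma 6.** *Let $T$ be a finite tree with bipartition $T^+,T^-$, whose edges are labelled so that edges sharing a node have different labels. Then $T^+$ and $T^-$ can be linearly ordered so that any two edges with the same label have their endpoints in the same order on both sides.*

*Proof.* Start from a single node and add one leaf at a time. Suppose that a new leaf $y$ is joined to $x$ by an edge labelled $j$. List the existing edges with that label as $x_1y_1,\dots,x_qy_q$, with the $x_p$ on the side of $x$. By induction we may assume $x_1<\dots<x_q$ and $y_1<\dots<y_q$. The node $x$ is not among the $x_p$. Insert $y$ so that it is preceded by as many of the $y_p$ as there are $x_p$ preceding $x$. Edges with other labels are unaffected. ∎

*Proof of Lemma 5.* Build a tree $T$ as follows. Start with two nodes $\rho^+$ and $\rho^-$, of level $N$ and with the indicated signs. Join them by a *central edge* labelled 1, regarded as the parent edge of both. Give each node of sign $c$ and level $k\ge1$, whose parent edge is labelled $i$, one child for each $j\ne i$. That child has sign $-c$ and level $k-1$, and its parent edge is labelled $j$. The signs give the bipartition, and edges sharing a node have different labels.

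Assign blocks to the nodes, working outward from the central edge. To $\rho^c$ assign a root block of sign $c$ with valid queries and bit string $u^c$. This is possible by Lemma 2, and the queries do not depend on $u^c$.

Now consider any other node, with parent edge labelled $j$. Its parent's block makes a valid query to $j$. Assign to the node a leaf or inner block for $j$ that has the node's sign and level, has valid queries, and performs one round for each letter in the body of the parent's query. By Lemma 2 its reply is valid. The reply and the parent's query have the same recipient, sign, level and length, so they are equal.

Thus every non-central edge labelled $j$ carries one message, independent of $u^\pm$, which the blocks at both of its ends show to supervisor $j$. The blocks at the ends of the central edge show $u^+$ and $u^-$ to supervisor 1. A block whose node has no edge labelled $j$ shows nothing to $j$.

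Order $T^+$ and $T^-$ by Lemma 6, and let $s^c\in A^c$ be the string that runs through the blocks of $T^c$ in order. For each $j$, the strings $s^+$ and $s^-$ visit the edges labelled $j$ in the same order. Hence $P_j(s^+)=P_j(s^-)$ for $j\ge2$. For $j=1$, take $\alpha$ and $\alpha'$ to be the concatenations of the messages before and after the central edge. ∎

We can now finish the proof of the main result.

*Proof of Theorem 1(b).* The instance of Section 3.3 is controllable and has the stated size, and it is $N$-inference-observable by Lemma 4. Consider any solution.

For $u^\pm\in Y^\pm$, take $s^\pm$ from Lemma 5. Supervisors $2,\dots,n$ issue the same decisions after $s^+$ as after $s^-$, whatever their memory, while the fused decisions must differ. So supervisor 1 issues different decisions on $\alpha u^+\alpha'$ and $\alpha u^-\alpha'$.

Let $v,v'\in\{0,1\}^M$ be distinct. Without loss of generality, $v$ has a 1 and $v'$ has a 0 at some position $p$. Then $v0^{p-1}\in Y^+$ and $v'0^{p-1}\in Y^-$. The continuation $0^{p-1}\alpha'$ therefore produces different decisions after $\alpha v$ and after $\alpha v'$. Hence the $2^M$ words $\alpha v$ lead supervisor 1 to distinct states, and $M=r^{t_N}$. ∎

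**Corollary 1.** *Let $n\ge2$, $N\ge0$ and $m\ge4Cn(n+N)$. Over the controllable, $N$-inference-observable instances with $n$ supervisors and at most $m$ plant states, the worst-case number of states needed by the largest supervisor lies between*

$$2^{(m/(4Cn^2))^{t_N}}\qquad\text{and}\qquad 2^{m^{t_N}}.$$

*This holds whether the fusion rule is $F_N$ or is freely chosen for each instance. For fixed $n$ and $N$, the number is $2^{\Theta(m^{t_N})}$.*

*Proof.* Apply Theorem 1 with $r=\lfloor m/(2Cn^2)\rfloor$. Then $r\ge2$, $r\ge m/(4Cn^2)$, and $C(n^2r+nN)\le m$. ∎

**Remark 2.** With two supervisors, the cost at a fixed depth $N$ is $\Theta(m^{N+1})$ bits. With three supervisors and $r=2$, a plant with $O(N)$ states already forces a supervisor with at least $2^{2^{2^{N+1}-1}}$ states. With $N=1$, $r=2$ and $n$ supervisors, a plant with $O(n^2)$ states forces one with at least $2^{2^n}$ states.

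## 4 Using the Results to Revisit the Epistemic Formalism

### 4.1 Repairing the Finite Kripke Structure

Ritsuka and Rudie remark that $G'$ is itself a model of the plant, which invites applying their construction to it again. Let $G^{(0)}=G$, and let $G^{(k+1)}$ be the accessible part of $(G^{(k)})'$. A state is legal when its underlying state of $G$ is. The principle behind part (b) below, that each iteration captures one more level of knowledge, is familiar from [11, 12, 13].

**Theorem 2.** *Consider controllable instances.*

*(a) The estimate frames of $G$ are all $N$-inference-observable if and only if there is a solution under $F_N$ whose supervisors run on the observers $P_i(G)$.*

*(b) There is a solution under $F_N$ if and only if the estimate frames of $G^{(N)}$ are all $N$-inference-observable.*

*(c) For every $N\ge1$ there is an $N$-inference-observable instance with two supervisors and $N+9$ plant states that cannot be solved, under any fusion rule, by supervisors running on the observers of $G^{(N-1)}$.*

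By Proposition 1, the condition of [8] therefore characterizes solvability by supervisors that run on the observers. The main theorem of [8] holds as stated once $G$ is replaced by $G'$.

*Proof.* (a) Local policies on the estimate frames correspond to assignments of outputs to the states of the observers. Apply Proposition 1.

(b) The "if" direction is (a) applied to $G^{(N)}$. For the converse, $\mathit{KP}$ is correct on the string frames by Proposition 1. By (a), it suffices to implement it on the observers of $G^{(N)}$.

Let $\theta_k(s)$ and $o_{k,i}(s)$ be the states of $G^{(k)}$ and $P_i(G^{(k)})$ after $s$. Then

$$o_{k,i}(s)=\{\theta_k(s'):s'\in L(G),\ P_i(s')=P_i(s)\},\qquad \theta_{k+1}=(\theta_k,o_{k,1},\dots,o_{k,n}).$$

Membership in $A^c$ is determined by $\theta_0$. Suppose that $\theta_k$ determines membership in each set $B^c_{k,i}$ of the string frame. Then $o_{k,i}$ determines whether a legal string lies in $\langle B^c_{k,i}\rangle_i$, and by (3), $\theta_{k+1}$ determines membership in each $B^c_{k+1,i}$. So these statements hold for all $k$. Since $o_{N,i}$ determines $o_{k,i}$ for every $k\le N$, it determines $\mathit{KP}_i$.

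(c) Extend Example 1 to events $x_0,\dots,x_{2N+2}$. Supervisor 1 observes those with even index, and supervisor 2 those with odd index. For $1\le p\le2N+2$, let $s_p$ consist of $x_{p-1}$ and $x_p$, with the even index first, followed by $\#$. It leads to $q^+$ if $p$ is odd, and to $q^-$ if $p$ is even. Besides the initial state, we need $N+2$ states after the first event and two after each of the next three, for a total of $N+9$.

One supervisor confuses $s_p$ only with $s_{p-1}$, and the other only with $s_{p+1}$, where these exist. By induction,

$$A^+_k\cup A^-_k=\{s_p:k+1\le p\le2N+2-k\},$$

which is empty for $k=N+1$.

We claim that, for $k\le N$ and $p$ in this range, $\theta_k(s_p)$ depends only on the parity of $p$. This is true for $k=0$. Suppose it is true for some $k<N$, with values $\theta_k^+$ and $\theta_k^-$. Then for $k+2\le p\le2N+1-k$, both estimates $o_{k,i}(s_p)$ equal $\{\theta_k^+,\theta_k^-\}$. This gives the claim for $k+1$.

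Taking $k=N-1$ in the last step, each observer of $G^{(N-1)}$ is in the same state after $s_{N+1}$ as after $s_{N+2}$. These strings require opposite fused decisions. ∎

**Remark 3.** No small remodelling of the plant can serve as a general repair. If the observers of some model solve the instance of Theorem 1(b), that model has at least $r^{t_N}$ states. For $N=1$ and fixed $n$, this is $\Omega(m^n)$.

### 4.2 Naming the Other Supervisors

In extending their condition to many supervisors, Ritsuka and Rudie point out that the disjunction over $j$ may be placed inside or outside $K_i$. Placing it inside makes more instances solvable. We can now say what this gain costs.

For $1\le p\le n-1$, replace $K_i(\underline e\Rightarrow O_ie)$ in (2) by

$$\bigvee_{J\subseteq\mathcal N_\sigma\setminus\{i\},\ |J|\le p}K_i\Big(\underline e\Rightarrow\bigvee_{j\in J}K_je\Big),$$

and treat $K_i(\underline d\Rightarrow O_id)$ likewise. Call an instance *$p$-delegable* if each of its string frames satisfies the modified formula everywhere, for some $\phi_\sigma\in\{e,d\}$. A supervisor must then be able to name at most $p$ others, one of whom will correct it. The cases $p=1$ and $p=n-1$ are the two placements compared in [8].

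**Theorem 3.** *Fix $n\ge2$ and $1\le p\le n-1$. Over the controllable, $p$-delegable instances with $n$ supervisors and at most $m$ plant states, the worst-case number of states needed by the largest supervisor is $2^{\Theta(m^{p+1})}$. The upper bound holds under $F_1$, and the lower bound holds under every fusion rule.*

*Proof.* For the lower bound, apply Theorem 1(b) with $N=1$ and $p+1$ supervisors, and add $n-p-1$ supervisors that control nothing. Then $|\mathcal N_\gamma|=p+1$, so the modified formula is equivalent to (2). It holds by Proposition 1.

For the upper bound, define $\hat g^c_i\in\{0,1,2\}$ like $g^c_i$, using the modified formulas for grade 1. Then $\hat g^c_i\ge g^c_i$, and $\hat g^c_i=0$ exactly when $g^c_i=0$. Let $s\in A^c$ and $\hat\kappa=\min_j\hat g^{-c}_j(s)$. We have $\min(\hat\kappa,1)=\min(\kappa(s),1)$, so Lemma 1(a) also holds with $\hat g$ and $\hat\kappa$.

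Use the policy $\mathit{KP}$ with $\hat g$ in place of $g$. Take the default $+$ if $\phi_\sigma=e$, and $-$ otherwise. If $\hat\kappa\le1$, the fused decision at $s$ is $c$, as in the proof of Proposition 1. If $\hat\kappa=2$, everyone abstains and all the modified knowledge disjuncts fail. Then $\phi_\sigma$ holds at $s$, so $c$ is the default.

To implement the policy, supervisor $i$ runs the observer of $E\times\prod_{j\in J}H_j(E)$ for each set $J$ of $p$ other supervisors. As in Section 3.2, these observers decide all the required formulas, including those for smaller sets $J$. Their product has at most $2^{\binom{n-1}{p}m^{p+1}}$ states. ∎

## 5 Conclusion

For a fixed number $n\ge2$ of supervisors and a fixed depth $N$, inference-based control costs $\Theta(m^{1+(n-1)+\dots+(n-1)^N})$ bits of memory in the worst case. The exponent can be read off the epistemic formula: it is the number of knowledge operators in $K_i\psi^c_{N,i}$ when all supervisors control the event. The coupling of knowledge with action thus extends to memory, and no other memoryless fusion rule lowers the exponent.

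The same analysis shows what the finite Kripke structure of [8] decides, namely whether state estimates suffice. It also shows how many refinements of the plant make that structure exact.

We have not determined the constant factor in the number of bits, and our two bounds differ by a factor of order $n^2$ in the base of the power. The lower bound also assumes that supervisors do not communicate and that the fusion site has no memory. How much either resource can save remains open.
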